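# Parallelizing maximality in matchoids and beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many adaptive rounds are needed to find an inclusion-wise maximal set that is independent in many matroids at once. Earlier parallel versions of greedy give bounds that are linear in the number $p$ of matroids containing an element, or polynomial in the number $n$ of elements. We give a Las Vegas algorithm that finds a maximal independent set of any $p$-matchoid in $O(\log^5 n\,\log^9(p\log n))$ rounds of span queries. The same algorithm finds a minimal cover for any integer-valued monotone submodular function with singleton values at most $\Delta$. The bound is the same with $\Delta$ in place of $p$, and some polynomial dependence on $\log\Delta$ is necessary. For packing constraints with polynomially bounded integer coefficients, we obtain maximal 0/1 solutions in randomized polylogarithmic time, both on a PRAM and in the CONGEST model. If the constraints form a $\kappa$-system, we also obtain an expected $\frac{1-\epsilon}{\kappa+1}$-approximation for monotone submodular maximization. The number of rounds is polynomial in $1/\epsilon$, $\log n$ and $\log p$ (or $\log\Delta$), counting queries to both the objective and the constraints.

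## 1 Introduction

The greedy algorithm prefers valuable elements, and it continues until no element fits. Its classical analyses use both features. The second, maximality, is all that they require of the constraints. This is why one argument covers matroids, matchoids and general $\kappa$-systems [FNW78, CCPV11]. (Definitions are collected in Appendix A.)

Following Balkanski and Singer [BS18], much work has reduced the **adaptivity** of greedy. This is the number of rounds of oracle queries, when the queries within a round are made simultaneously. Polylogarithmic adaptivity for matroid constraints was obtained in [BRS19, CQ19, ENV19]. Chekuri and Quanrud [CQ19] also count queries to the matroids, and they treat $p$-matchoids, in which each element belongs to at most $p$ matroids.

Their algorithm gives up maximality. It builds a pair $I\subseteq S$, where $I$ is independent and $S$ is slightly larger. It discards whatever is spanned by $S$ and returns $I$. An exchange argument still yields the ratio $\frac{1-\epsilon}{p+1}$, but the discarded elements may well fit into $I$. One can recover maximality by applying their theorem to $f(S)=|S|$, contracting the output, and repeating. This gives $O(p\log^3 n)$ expected rounds. The alternative is the $O(\sqrt n)$-round algorithm of Karp, Upfal and Wigderson [KUW88] for arbitrary independence systems.

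Large $p$ arises naturally. A bound $|I\cap E|\le b_E$ is a uniform matroid on $E$, and an element may be subject to polynomially many such bounds. Already the case $b_E=|E|-1$ is the maximal independent set problem in hypergraphs, whose parallel complexity was raised by Karp and Ramachandran [KR90]. General matroids add a further difficulty: their minimal dependent sets can be long and exponentially numerous.

We show that the dependence on $p$ can be made polylogarithmic. As in [CQ19], each matroid is given by a **span oracle**, which reports whether an element is spanned by a set. Throughout, $n\ge4$ is the size of the ground set $\mathcal N$ and logarithms are to base 2. "With high probability" means with probability $1-n^{-c}$ for any fixed $c$.

**Theorem 1.1.** *There is a randomized algorithm that, given a $p$-matchoid by span oracles for its matroids, always outputs a maximal independent set. It uses*
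$$O\big(\log^5 n\,\log^9(p\log n)\big)$$
*rounds, in expectation and with high probability. Each round makes at most one query for each pair of an element and a matroid containing it.*

We prove this in a more general setting. A **penalty of width $\Delta$**, for an integer $\Delta\ge1$, is a monotone supermodular function $g:2^{\mathcal N}\to\mathbb Z_{\ge0}$ with $g(\emptyset)=0$ and all marginal values at most $\Delta$. A set $S$ is **independent** for $g$ if $g(S)=0$. A $p$-matchoid is described by a penalty of width $p$, namely the sum of the nullities in its matroids.

**Theorem 1.2.** *There is a randomized algorithm that, given $\Delta$ and an oracle for the marginal values of a penalty $g$ of width $\Delta$, always outputs a maximal set $I$ with $g(I)=0$. It uses $O(\log^5 n\,\log^9(\Delta\log n))$ rounds of at most $n$ queries each, in expectation and with high probability.*

Taking complements gives a statement about submodular cover.

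**Corollary 1.3.** *Let $f$ be a normalized, integer-valued, monotone submodular function with $f(e)\le\Delta$ for all $e$. An inclusion-wise minimal set $C$ with $f(C)=f(\mathcal N)$ can be found in $O(\log^5 n\,\log^9(\Delta\log n))$ expected rounds of $O(n)$ value queries.*

For explicit packing constraints, the algorithm needs only local communication.

**Corollary 1.4.** *Let $Px\le b$ be a system with nonnegative integer data. Suppose it has at most $N$ rows, columns and nonzeros, and entries at most $N^{O(1)}$. With probability $1-1/\mathrm{poly}(N)$, a maximal feasible $x\in\{0,1\}^n$ can be computed*

1. *on a PRAM in $\mathrm{polylog}(N)$ depth and $N\,\mathrm{polylog}(N)$ work;*
2. *in $\mathrm{polylog}(N)$ rounds of $O(\log N)$-bit messages (CONGEST) on the row–column incidence graph, if all nodes know $N$ and the bound on the entries.*

With maximality restored, the approximation ratio of parallel greedy no longer depends on how many matroids describe the constraints. A $p$-matchoid is a $\kappa$-system for some $\kappa\le p$, and $\kappa$ can be far smaller than $p$.

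**Theorem 1.5.** *Let $g$ be a penalty of width $\Delta$ whose independent sets form a $\kappa$-system. Let $f$ be a normalized monotone submodular function, let $\mathrm{OPT}$ be its maximum over independent sets, and let $\epsilon\in(0,1)$. There is a randomized algorithm that outputs an independent set $I$ with*
$$\mathbb E[f(I)]\ge\frac{1-\epsilon}{\kappa+1}\,\mathrm{OPT}.$$
*It uses $O(\epsilon^{-3}\log^{15}(n\Delta/\epsilon))$ expected rounds, each with $O(n)$ queries to $f$ and $g$.*

**Remark 1.6.** The exponents are not optimized, and for small $p$ the algorithm of [CQ19] uses fewer rounds. The dependence on $\log\Delta$ cannot be made subpolynomial (Proposition 4.4). We do not claim that the output agrees with sequential greedy for an order fixed in advance, or that the algorithm can be derandomized.

### 1.1 Overview of techniques

The algorithm colors the active elements at random with $1/q$ colors. It prunes every color class, in parallel, until the class is compatible with the current solution. The first class joins the solution, and the pruned elements of all classes become inactive. The rate $q$ starts below $1/n$ and doubles on a fixed schedule. At the end of such a *sweep*, every element that still fits is reactivated and a new sweep begins.

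Pruning a class is a submodular cover problem, which we solve within a factor $O(\log\Delta)$. The difficulty is that pruning decides nothing. A pruned element may still fit, and it might be pruned again in every sweep.

We bound the amount of pruning by looking at the future of the run. Suppose that most active elements will later accumulate a total sampling rate much larger than $q$, in steps where they are unlikely to be pruned. Then the final solution nearly contains an independent sample of the active set, at a rate much larger than $q$. The final solution is independent. It therefore certifies that a color class can be repaired *now* by a few deletions, and the pruning procedure finds a comparably small repair.

So whenever many elements are pruned, many active elements must be *stalled*: they will accumulate little rate from now on. These need not be the pruned elements, and the algorithm never identifies them. However, an element can be stalled at rate $q$ only polylogarithmically often, because it accumulates rate each time it climbs back to $q$. Summing over the rates bounds the total amount of pruning. This forces half of the remaining elements to be decided within polylogarithmically many sweeps.

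As stated, the argument is circular. The future run also loses elements to pruning, and the approximation factor magnifies these losses. A *thinning lemma* breaks the circle. If each element of a sample is lost with probability at most roughly $1/\log\Delta$, then in a sparser sample the necessary loss falls in proportion to the density.

### 1.2 Further discussion and related work

Maximal independent sets in graphs can be found in NC [Lub86]. For hypergraphs, the line of work [BL90, Kel92, BGHS14] leads to the algorithms of Harris [Har19]. They take time $(\log n)^{2^{r+3}+O(1)}$ for edges of size at most $r$, and $\exp(O(\log N/\log\log N))$ for general inputs of size $N$. These are the best published bounds that we know, and the problem is a special case of Corollary 1.4.

Kuhn and Zheng [KZ18] introduced the version with arbitrary thresholds $b_E$. They solved it in polylogarithmic CONGEST time for linear hypergraphs with edges of constant size. They also asked for a polylogarithmic CONGEST algorithm for general hypergraphs with $b_E=|E|-1$. Corollary 1.4 gives one for all thresholds, in their server–client model, when the number of edges is polynomial. Parallel greedy with thresholds is also studied in [BGRS26].

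Karp, Upfal and Wigderson [KUW88] obtain polylogarithmic rounds from a rank oracle for the *whole* independence system. Such an oracle is NP-hard to implement for three matroids. Given an oracle for each of two matroids, a near-maximum common independent set can be found in parallel [BT24], while a maximum one requires $\tilde\Omega(n^{1/3})$ rounds [CCK21]. Submodular maximization over $\kappa$-systems with few rounds of value queries appears in [QDGF21], where each call to the routine that produces feasible sets takes $O(\sqrt n)$ rounds of independence queries.

Several of our ingredients are known.

- The pruning procedure is a thresholded form of Wolsey's greedy cover [Wol82]. Parallel covers with logarithmic ratios are given in [BRS94, FMZ19], and the doubling of sampling probabilities is used for set cover in [GMRV20, DDŁM24].
- The thinning lemma combines a standard variance bound [O'D14] with a sampling argument in the spirit of [Kar98, CCV09].
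- Theorem 1.5 uses the decreasing thresholds of [BV14]. It also uses the pairs $I\subseteq S$ of [CQ19], but for the objective only.

**Organization:** Section 2 analyzes pruning, and Section 3 proves the thinning lemma. Section 4 presents the main algorithm and proves Theorems 1.1 and 1.2 and Corollary 1.3. Section 5 proves Theorem 1.5, and Section 6 proves Corollary 1.4.

**Notation:** We abbreviate $S\cup\{e\}$ by $S+e$ and $S\setminus\{e\}$ by $S-e$. Marginal values are written $g_S(T)=g(S\cup T)-g(S)$. We write $R\sim qA$ when $R$ contains each element of $A$ independently with probability $q$. We fix an integer $\ell$ with $2^\ell\ge n$ and set
$$L=\ell+1,\qquad \alpha=5(\lfloor\log\Delta\rfloor+1).$$

## 2 Greedy pruning

Let $h$ be a penalty of width $\Delta$. The **load** of an element $e\in K$ is $h_{K-e}(e)$. The **defect** of a set $B$ is
$$\operatorname{def}(B)=\min\{|D| : h(B\setminus D)=0\}.$$
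We will repeatedly use the following consequence of supermodularity (Lemma A.1). For $D\subseteq K$,
$$\sum_{e\in D}h_{K\setminus D}(e)\;\le\;h(K)-h(K\setminus D)\;\le\;\sum_{e\in D}h_{K-e}(e).\tag{1}$$

```
greedy-prune(h, B)
1. K ← B
2. for λ = 2^⌊log Δ⌋, ..., 4, 2, 1
   A. for π = 2^(−ℓ), ..., 1/4, 1/2, 1
      i.  C ← { e ∈ K : the load of e in K is at least λ }
      ii. sample X ~ πC and set K ← K \ X
3. return K
```
**Figure 1:** *Deleting elements of high load until the set is independent.*

**Lemma 2.1.** *The procedure* `greedy-prune` *uses $\alpha L/5$ rounds, with at most one query per element in each round. It always returns a set $K\subseteq B$ with $h(K)=0$. If $h(B)=0$ then $K=B$, and in general*
$$\mathbb E|B\setminus K|\le\alpha\operatorname{def}(B).$$

*Proof.* Loads can only decrease as $K$ shrinks. After the iteration with $\pi=1$, every load is less than $\lambda$. Hence all loads are less than $2\lambda$ when threshold $\lambda$ begins, and all are $0$ at the end. Then $h(K)=0$ by (1) with $D=K$. If $h(B)=0$, all loads are $0$ throughout and nothing is deleted.

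Suppose $d=\operatorname{def}(B)\ge1$, and fix a threshold $\lambda$. It suffices to show that at most $5d$ elements are deleted at this threshold in expectation. Index the inner iterations by $i=0,\dots,\ell$. Write $K_i$ for the set at the start of iteration $i$, and $C_i$, $X_i$, $\pi_i$ for the values used in that iteration. Some $d$ or fewer deletions make $K_0$ independent, so (1) gives $h(K_0)\le2\lambda d$.

Fix $i<\ell$ and condition on $K_i$. For $e\in C_i$, let $\mathcal E_e$ be the event that $h_{K_{i+1}-e}(e)\ge\lambda$. This event depends only on $X_i-e$, so it is independent of whether $e\in X_i$. Let $u=\sum_{e\in C_i}\Pr[\mathcal E_e]$. The first inequality of (1) gives
$$\mathbb E[h(K_i)-h(K_{i+1})]\ge\lambda\pi_iu.$$
Every $e\in C_{i+1}$ lies in $C_i$ and satisfies $\mathcal E_e$, so $\mathbb E|X_{i+1}|\le2\pi_iu$. Removing the conditioning and telescoping, we get
$$\sum_{i=1}^{\ell}\mathbb E|X_i|\le\frac2\lambda\,\mathbb E[h(K_0)]\le4d.$$
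Finally, $\mathbb E|X_0|\le2^{-\ell}n\le1\le d$. ∎

## 3 Thinning a sample

Suppose that a sample can be made independent by deletions that are unlikely to hit any given element. We show that a sparser sample then has very small defect. The deletions may depend arbitrarily on the sample, and need not be computable.

**Lemma 3.1.** *Let $h$ be a penalty of width $\Delta$ on a set $A$. Let $\rho\in(0,1)$, and let $k,w\ge1$ satisfy $2^w\ge\Delta k$. Let $(R,D)$ be a random pair with $R\sim\rho A$, such that $D\subseteq R$ and $h(R\setminus D)=0$ always. Define*
$$H=\Big\{e\in A:\Pr[e\in D]>\frac{\rho}{2w}\Big\}.$$
*Then for $q=\rho/(2k)$ and $B\sim qA$,*
$$\mathbb E[\operatorname{def}(B)]\le q\Big(|H|+\frac{4w}{k}|A|\Big).$$

*Proof.* We generate $B$ in two stages. Draw $J\sim\frac1kA$ independently of $(R,D)$, put $Q=R\cap J$, and draw $B\sim\frac12Q$. Define
$$z_e=\Pr[e\in D\mid J,Q],\qquad G=\{e\in Q:z_e\le1/w\}.$$
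By Lemma A.1, $\operatorname{def}(B)\le|B\setminus G|+h(B\cap G)$. The lemma therefore follows from two claims:

(a) $\mathbb E|B\setminus G|\le q\big(|H|+\frac{2w}k|A|\big)$.

(b) $\mathbb E[h(B\cap G)]\le\frac{2q}k|A|$.

*Proof of (a).* Fix $e\in A\setminus H$, and condition on $e\in R$ and $e\in J$. The other coordinates of $R$ and $J$ keep their distribution. Regard $\varphi=\Pr[e\in D\mid R]$ as a function of the other coordinates of $R$. It takes values in $[0,1]$ and has mean $\mu\le1/(2w)$, so its variance is at most $1/(2w)$.

Expand $\varphi=\sum_{U\subseteq A-e}\hat\varphi(U)\chi_U$ in the orthonormal basis
$$\chi_U=\prod_{a\in U}\frac{\mathbf 1[a\in R]-\rho}{\sqrt{\rho(1-\rho)}}.$$
Conditioning on $(J,Q)$ averages out the coordinates outside $J$. Hence $z_e=\sum_{U\subseteq J-e}\hat\varphi(U)\chi_U$, and
$$\mathbb E\big[(z_e-\mu)^2\big]=\sum_{U\neq\emptyset}k^{-|U|}\hat\varphi(U)^2\le\frac1{2wk}.$$
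Chebyshev's inequality gives $\Pr[z_e>1/w\mid e\in Q]\le2w/k$. So $e$ lies in $B\setminus G$ with probability at most $2wq/k$. An element of $H$ lies in $B$ with probability $q$. This proves (a).

*Proof of (b).* Condition on $(J,Q)$, which fixes $G$. For any $Y\subseteq G$ we have $Y\setminus D\subseteq R\setminus D$, so $h(Y\setminus D)=0$. By (1), $h(Y)\le\sum_{e\in Y\cap D}h_{Y-e}(e)$. Taking the conditional expectation over $D$ gives
$$h(Y)\le\frac1w\sum_{e\in Y}h_{Y-e}(e)\qquad\text{for every }Y\subseteq G.\tag{2}$$
Let $\psi(u)=\mathbb E[h(Y)]$ for $Y\sim uG$. Differentiating this polynomial and applying (2),
$$u\,\psi'(u)=\mathbb E\Big[\sum_{e\in Y}h_{Y-e}(e)\Big]\ge w\,\psi(u).$$
Thus $u^{-w}\psi(u)$ is nondecreasing on $(0,1]$, and
$$\psi(1/2)\le2^{-w}h(G)\le2^{-w}\Delta|G|\le|Q|/k.$$
Since $B\cap G\sim\frac12G$ and $\mathbb E|Q|=2q|A|$, claim (b) follows. ∎

## 4 Iteration by random blocks

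The main algorithm has an integer parameter $\gamma\ge1$, which equals $1$ except in Section 5. Its other parameters are as follows.

- $w$ is the least positive integer with $2^w\ge256\,\Delta\alpha L\gamma w^3$. Thus $w=O(\log(\Delta L\gamma))$.
- $m=8\gamma w^2$.
- $k$ is the least power of two that is at least $16\alpha wLm$.
- $q_{\max}=1/(4k)$ and $q_{\min}=2^{-\ell}q_{\max}$.

Since $k<256\alpha L\gamma w^3$, these choices ensure that
$$k\ge16\alpha wLm,\qquad2^w\ge\Delta k,\qquad\exp\Big(-\frac m{8w}\Big)\le\frac1k,\qquad nq_{\min}\le\frac1{4w}.\tag{3}$$

The algorithm, given in Figure 2, extends an independent set $I$. For use in Section 5, we allow the caller to **retire** any elements at the end of any step, as a function of the run so far. Retired elements leave $A$ and never return. An element $e$ is **live** if it is not in $I$, is not retired, and satisfies $g(I+e)=0$. The set of live elements can only shrink.

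```
block-sweep(g, I)
1. while some element is live                             // one sweep
   A. A ← the set of live elements
   B. for q = q_min, 2·q_min, ..., q_max, repeat m times  // one step
      i.   give each e ∈ A an independent uniform color in {1, ..., 1/q},
           and let B_1, ..., B_(1/q) be the color classes
      ii.  K_i ← greedy-prune(g_I, B_i) for all i,
           independently and in parallel
      iii. I ← I ∪ K_1   and   A ← K_2 ∪ ... ∪ K_(1/q)
2. return I
```
**Figure 2:** *Every block is pruned, and only the first is added. A sweep has $L$ rates and $Lm$ steps.*

**Theorem 4.1.** *Let $g$ be a penalty of width $\Delta$, and let $g(I)=0$. For any retirement rule,* `block-sweep`$(g,I)$ *returns an independent superset of $I$ and leaves no live element. It uses $O(\alpha^3w^6\gamma^2L^5)$ rounds, in expectation and with high probability. Each round makes at most one query per element.*

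Independence is preserved because $g_I(K_1)=0$. It remains to bound the number of sweeps.

We fix the state at the start of some sweep and study the next $T$ sweeps, for a value $T$ chosen below. If the algorithm stops earlier, we pad the run with empty sweeps. Number the steps of these sweeps consecutively. Let $I_t$ and $A_t$ be the sets at the start of step $t$, and let $q_t$ be its rate. Let $\mathcal H_t$ be the history before step $t$, and let $I^*$ be the solution after the $T$ sweeps.

An element $e$ is **active** at step $t$ if $e\in A_t$. It is **pruned** in that step if $e\in B_i\setminus K_i$ for its color $i$. Given $\mathcal H_t$, the colors are symmetric, so the event that $e$ is pruned is independent of the color of $e$. We make three further definitions for an element $e$ that is active at $t$.

- It is **safe** at $t$ if $\Pr[e\text{ is pruned in step }t\mid\mathcal H_t]\le1/(4w)$.
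- Its **credit** $c_t(e)$ is the sum of $q_s$ over the steps $s\ge t$ of the $T$ sweeps at which it is active and safe.
- It is **stalled** at $t$ if $c_t(e)<4kq_t$.

Safety is determined by the past, whereas stalling depends on the future.

### 4.1 The future of the run as a witness

**Lemma 4.2.** *For every step $t$,*
$$\mathbb E[\text{number pruned in step }t]\le4\alpha w\Big(\mathbb E[\text{number stalled at }t]+\frac{\mathbb E|A_t|}k\Big).$$

*Proof.* Condition on $\mathcal H_t$. Put $\rho=2kq_t\le1/2$, and let $\sigma_e$ be the probability that $e$ is stalled at $t$. We construct a sample $R\sim\rho A_t$, coupled with the rest of the run, such that
$$\Pr[e\in R\setminus I^*]\le\rho\Big(\frac1{4w}+\sigma_e\Big)\qquad\text{for all }e\in A_t.\tag{4}$$
The construction uses auxiliary coins and has no effect on the algorithm.

*The coupling.* Each $e\in A_t$ starts unmarked, with $y_e=\rho$. Suppose that $e$ is unmarked, active and safe at a step $s\ge t$. Let $\mu_{e,s}=\min\{y_e,q_s\}$. If $e$ receives color 1, we mark it with probability $\mu_{e,s}/q_s$, using a fresh coin. Thus $e$ is marked in this step with probability $\mu_{e,s}$. We then update
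$$y_e\leftarrow1\ \text{ if $e$ was marked},\qquad y_e\leftarrow\frac{y_e-\mu_{e,s}}{1-\mu_{e,s}}\ \text{ otherwise}.$$
At all other steps, $y_e$ is unchanged and we put $\mu_{e,s}=0$. While $e$ is unmarked, $y_e$ stays in $[0,\rho]$.

After the last step, each unmarked $e$ receives a *final mark* independently with probability $y_e$. Let $R$ be the set of all marked elements.

*The distribution of $R$.* Condition on everything before step $s$, including the auxiliary coins. This fixes the numbers $\mu_{e,s}$. The updates in step $s$ are then independent across elements, and each preserves the mean of $y_e$. So for every $X\subseteq A_t$, the product $\prod_{e\in X}y_e$ is a martingale. Its value after the last step is the conditional probability that $X\subseteq R$. Therefore $\Pr[X\subseteq R]=\rho^{|X|}$ for all $X$, which means that $R\sim\rho A_t$.

*Proof of (4).* An element marked in step $s$ has color 1, so it joins the solution unless it is pruned in that step. It is safe at $s$, and being pruned is independent of its color and its auxiliary coin. Hence the probability that $e$ is marked and pruned in the same step is at most
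$$\frac1{4w}\sum_s\mathbb E[\mu_{e,s}]\le\frac1{4w}\Pr[e\in R]=\frac\rho{4w}.$$

Now suppose that $e$ is unmarked and $y_e>0$ after the last step. Then $\mu_{e,s}=q_s$ at each of its safe steps, since otherwise $y_e$ would have dropped to $0$. Each such step divided $1-y_e$ by $1-q_s$. As $1-y_e$ began at $1-\rho$ and is still below $1$,
$$\exp(-c_t(e))\ge\prod_{s\ge t:\ e\text{ safe at }s}(1-q_s)>1-\rho\ge\exp(-2\rho).$$
So $c_t(e)<2\rho=4kq_t$, and $e$ is stalled at $t$. The probability that $e$ receives a final mark is therefore at most $\rho\sigma_e$. This proves (4).

*Conclusion.* Let $h=g_{I_t}$ and $D=R\setminus I^*$. Since $I_t\cup(R\setminus D)\subseteq I^*$, we have $h(R\setminus D)=0$. So Lemma 3.1 applies, with $q=q_t$. By (4), each element of the set $H$ in that lemma has $\sigma_e>1/(4w)$, and hence $|H|\le4w\sum_e\sigma_e$. Each of the $1/q_t$ color classes is distributed as $B\sim q_tA_t$. We obtain
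$$\mathbb E[\text{number pruned}]\overset{(a)}\le\frac\alpha{q_t}\,\mathbb E[\operatorname{def}(B)]\overset{(b)}\le\alpha\Big(4w\sum_{e\in A_t}\sigma_e+\frac{4w}k|A_t|\Big)$$
by (a) Lemma 2.1 and (b) Lemma 3.1. Averaging over $\mathcal H_t$ completes the proof. ∎

### 4.2 Counting stalls

Let $Z_e$ be the number of sweeps, among the $T$, at whose start $e$ is live.

**Lemma 4.3.** *For every element $e$, the expected number of steps at which $e$ is stalled is at most*
$$17kL+\frac{Lm}k\,\mathbb E[Z_e].$$

*Proof.* Call a sweep *irregular* if $e$ is active and unsafe in more than $m/2$ of its steps, and *regular* otherwise. Each such step prunes $e$ with conditional probability greater than $1/(4w)$, and a pruned element is inactive for the rest of the sweep. So if $e$ is live at the start of a sweep, that sweep is irregular with probability at most
$$\Big(1-\frac1{4w}\Big)^{m/2}\le\frac1k,$$
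by (3). The expected number of steps in irregular sweeps is thus at most $(Lm/k)\,\mathbb E[Z_e]$.

Fix one of the $L$ rates $q$. We show that in every run, $e$ is stalled in at most $17k$ steps of rate $q$ in regular sweeps. Let $t$ be the first step of rate $q$ at which $e$ is stalled, so that $c_t(e)<4kq$. It suffices to count the steps of rate $q$ in regular sweeps, from $t$ onward, at which $e$ is active.

First let $q>q_{\min}$. The sweep containing $t$ contributes at most $m\le k$ steps. Consider a later regular sweep in which $e$ is active at rate $q$. In that sweep, $e$ was active in all $m$ steps of rate $q/2$, and safe in at least $m/2$ of them. So the sweep contributes at least $mq/4$ to $c_t(e)$. There are therefore at most $16k/m$ such sweeps, and they contain at most $16k$ steps of rate $q$.

Now let $q=q_{\min}$, and suppose that $e$ is active at a step $s$ of this rate. There are two cases.

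- Suppose $g(I_s+e)=0$. Then $e$ can be pruned only if it shares its color with another element. This has probability at most $nq_{\min}\le1/(4w)$, so $e$ is safe. There are fewer than $4k$ such steps from $t$ onward.
- Suppose $g(I_s+e)>0$. Then $e$ is certainly pruned and is never live again. This happens at most once.

The total at rate $q_{\min}$ is at most $4k+1\le17k$. ∎

### 4.3 Putting it all together

*Proof of Theorem 4.1.* Let $n_0$ be the number of live elements at the start of the $T$ sweeps, and let $Z=\sum_eZ_e\le Tn_0$. Only these $n_0$ elements are ever active. If $e$ is live at the start of a sweep, then one of the following happens to it in that sweep:

1. it is added to $I$ or retired;
2. it is still in $A$ after the last step;
3. it is pruned.

The first outcome occurs at most $n_0$ times in total. Consider the last step of a sweep, which has $4k$ colors. By symmetry, the probability that $e$ remains in $A$ is at most $4k-1$ times the probability that it is added to $I$ in that step. So the second outcome occurs at most $(4k-1)n_0$ times in expectation. Also, $\sum_t|A_t|\le LmZ$. Therefore
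$$\begin{aligned}
\mathbb E[Z]&\le4kn_0+\sum_t\mathbb E[\text{number pruned in step }t]\\
&\overset{(a)}\le4kn_0+4\alpha w\Big(\sum_t\mathbb E[\text{number stalled at }t]+\frac{Lm}k\mathbb E[Z]\Big)\\
&\overset{(b)}\le4kn_0+4\alpha w\Big(17kLn_0+\frac{2Lm}k\mathbb E[Z]\Big)\\
&\overset{(c)}\le72\,\alpha wLk\,n_0+\tfrac12\mathbb E[Z]
\end{aligned}$$
by (a) Lemma 4.2, (b) Lemma 4.3, and (c) the first inequality of (3). Hence $\mathbb E[Z]\le144\,\alpha wLk\,n_0$.

Take $T=288\,\alpha wLk$. An element that is still live after the $T$ sweeps has $Z_e=T$. So the expected number of live elements at that point is at most $n_0/2$.

This holds from every starting state. After $jT$ sweeps, the probability that any element is live is therefore at most $n2^{-j}$. The algorithm thus stops within $O(T\log n)=O(TL)$ sweeps, in expectation and with high probability.

A sweep has $Lm$ steps of $O(\alpha L)$ rounds each, and one more round to find the live elements. The total is $O(\alpha^2wkmL^4)$ rounds. Substituting $k=O(\alpha wLm)$ and $m=8\gamma w^2$ gives $O(\alpha^3w^6\gamma^2L^5)$. The color classes are disjoint, so each round makes at most one query per element. ∎

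*Proof of Theorem 1.2.* Run `block-sweep`$(g,\emptyset)$ with $\ell=\lceil\log n\rceil$, $\gamma=1$, and no retirement. Then $L=O(\log n)$, and both $\alpha$ and $w$ are $O(\log(\Delta\log n))$. An independent set that leaves no live element is maximal. ∎

*Proof of Theorem 1.1.* Let the matroids have ground sets $\mathcal N_j$ and rank functions $r_j$. Define
$$g(S)=\sum_j\big(|S\cap\mathcal N_j|-r_j(S\cap\mathcal N_j)\big).$$
Then $g(S)=0$ exactly when $S$ is independent in the matchoid. For $e\notin S$, the marginal value $g_S(e)$ is the number of matroids $j$ with $e\in\mathcal N_j$ in which $S\cap\mathcal N_j$ spans $e$. This number lies in $[0,p]$ and is nondecreasing in $S$, so $g$ is a penalty of width $p$. Computing it takes one span query for each matroid containing $e$. Apply Theorem 1.2. ∎

### 4.4 Beyond matroids

*Proof of Corollary 1.3.* The function $g(S)=f(\mathcal N)-f(\mathcal N\setminus S)$ is a penalty of width $\Delta$. Its maximal independent sets are the complements of the minimal sets $C$ with $f(C)=f(\mathcal N)$. ∎

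Some bound on the width is needed, because wide penalties can describe every independence system.

**Proposition 4.4.** *Any randomized algorithm that finds a maximal independent set for every penalty of width $2^n$, with polynomially many queries per round, needs $\tilde\Omega(n^{1/3})$ expected rounds in the worst case.*

*Proof.* Given an independence system, let $g(S)=0$ if $S$ is independent and $g(S)=2^{|S|}$ otherwise. This function is monotone, and its marginal values are at most $2^n$. For distinct $a,b\notin S$, we have
$$g(S+a)+g(S+b)\le g(S+a+b).$$
Indeed, either all three terms vanish, or the right side is $2^{|S|+2}$ and each term on the left is at most $2^{|S|+1}$. Hence $g$ is supermodular.

One independence query determines a value of $g$. Karp, Upfal and Wigderson [KUW88] proved that finding a base of a partition matroid, with polynomially many independence queries per round, requires $\tilde\Omega(n^{1/3})$ expected rounds. The proposition follows. ∎

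## 5 Monotone approximation

We now prove Theorem 1.5. We maintain sets $I\subseteq S$. Marginal values of $f$ are taken with respect to $S$, while feasibility is tested against $I$ itself. In this section we take $\ell=\lceil\log(n/\epsilon)\rceil$ and $\gamma=\lceil1/\epsilon\rceil$, so that
$$m\ge8/\epsilon\qquad\text{and}\qquad nq_{\min}\le\epsilon/(4k).\tag{5}$$

Let $\lambda_0$ be the largest value of an independent singleton. We may assume that there is such a singleton and that $\lambda_0>0$, since otherwise the empty set is optimal. Let $\lambda_i=(1-\epsilon)^i\lambda_0$, and let $r$ be the least index with $\lambda_r\le\epsilon\lambda_0/n$.

```
threshold-sweep(f, g, ε)
1. I ← ∅,  S ← ∅
2. for λ = λ_0, λ_1, ..., λ_r
   A. run block-sweep(g, I) on the elements e with f_S(e) ≥ λ,
      and at the end of each of its steps:
      i.  S ← S ∪ B_1
      ii. retire, for this call, every e with f_S(e) < λ
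3. return I
```
**Figure 3:** *The whole first block joins $S$, and the part that survives pruning joins $I$.*

By Theorem 4.1, the call for threshold $\lambda$ ends with the following property:
$$\text{every }e\text{ with }f_S(e)\ge\lambda\text{ has }g(I+e)>0.\tag{6}$$
Let $s_i$ be the number of elements added to $S$ at threshold $\lambda_i$, and let $W=\sum_i\lambda_is_i$.

**Lemma 5.1.** $\mathbb E[f(I)]\ge(1-\epsilon)\,\mathbb E[W]$.

*Proof.* Fix a sweep at threshold $\lambda$, and condition on the history before it. Consider a step $t$ of this sweep, and let $S_t$ be the set $S$ at its start. Call $e\in B_1$ *bad* if it is pruned or if $f_{S_t\cup(B_1-e)}(e)<\lambda$. By submodularity and monotonicity, the step increases $f(I)$ by at least $\lambda$ for each element of $B_1$ that is not bad. It suffices to show that the expected number of bad elements in the sweep is at most $\epsilon$ times the expected number added to $S$.

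Given $\mathcal H_t$, each of the two conditions for being bad is independent of whether $e$ has color 1. Each also forces $e$ to leave $A$ in step $t$. For the second condition, this is because either $e\in B_1$, or $B_1-e=B_1$ and $e$ is retired. So for $e\in A_t$,
$$\Pr[e\text{ is bad in step }t\mid\mathcal H_t]\le2q_t\Pr[e\text{ leaves }A\text{ in step }t\mid\mathcal H_t].$$

For each $e$ that is live at the start of the sweep, define two quantities. Let $x_e$ be the sum of the rates of the steps of this sweep at which $e$ is active. Let $\xi_e$ be the rate of the step in which $e$ leaves $A$, or $0$ if there is none. The expected number of elements added to $S$ is $\sum_e\mathbb E[x_e]$. The expected number of bad elements is at most $2\sum_e\mathbb E[\xi_e]$.

If $\xi_e>q_{\min}$, then $e$ was active in $m$ steps of rate $\xi_e/2$, so $\xi_e\le2x_e/m$. If $\xi_e=q_{\min}$, then in one of the first $m$ steps either $B_1$ was nonempty or $e$ shared its color. This has probability at most $2mnq_{\min}$, which is at most $\epsilon/4$ by (3) and (5). Since $x_e\ge q_{\min}$ always,
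$$\mathbb E[\xi_e]\le\Big(\frac2m+\frac\epsilon4\Big)\mathbb E[x_e]\le\frac\epsilon2\,\mathbb E[x_e].$$
This proves the claim for one sweep. Summing over all sweeps and thresholds proves the lemma. ∎

**Lemma 5.2.** *In every run, $(\kappa+1)W\ge(1-\epsilon)^2\,\mathrm{OPT}$.*

*Proof.* Let $O$ be an optimal independent set, and let $S$ denote the final set. Let $I^i$ be the solution after threshold $\lambda_i$, with $I^{-1}=\emptyset$.

An element added to $S$ at threshold $\lambda_i$ is compatible with $I^{i-1}$. Its marginal value when it is added is therefore at most $\lambda_i/(1-\epsilon)$. This follows from (6) if $i\ge1$, and from the choice of $\lambda_0$ if $i=0$. Hence $f(S)\le W/(1-\epsilon)$.

Let $O_i=\{o\in O:f_S(o)\ge\lambda_i\}$. By (6) and submodularity, no element of $O_i$ can be added to $I^i$. So $I^i$ is a maximal independent subset of $I^i\cup O_i$. Since $O_i$ is independent, the definition of a $\kappa$-system gives $|O_i|\le\kappa|I^i|$.

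For $o\in O$, let $\lambda(o)$ be the largest threshold that is at most $f_S(o)$, or $0$ if there is none. As $f_S(o)\le\lambda_0$, we have $f_S(o)\le\lambda(o)/(1-\epsilon)+\lambda_r$. With the convention that $\lambda_{r+1}=0$,
$$\sum_{o\in O}\lambda(o)=\sum_{i=0}^r(\lambda_i-\lambda_{i+1})|O_i|\le\kappa\sum_{i=0}^r(\lambda_i-\lambda_{i+1})|I^i|=\kappa\sum_{i=0}^r\lambda_i|I^i\setminus I^{i-1}|\le\kappa W.$$
Consequently,
$$\mathrm{OPT}\le f(S)+\sum_{o\in O}f_S(o)\le\frac{(\kappa+1)W}{1-\epsilon}+n\lambda_r.$$
The last term is at most $\epsilon\lambda_0\le\epsilon\,\mathrm{OPT}$, and the lemma follows. ∎

*Proof of Theorem 1.5.* The two lemmas give $\mathbb E[f(I)]\ge(1-\epsilon)^3\,\mathrm{OPT}/(\kappa+1)$. There are $O(\epsilon^{-1}\log(n/\epsilon))$ thresholds. Each of $\alpha$, $w$ and $L$ is $O(\log(n\Delta/\epsilon))$. By Theorem 4.1, each threshold therefore takes $O(\epsilon^{-2}\log^{14}(n\Delta/\epsilon))$ expected rounds. The objective adds one round of $O(n)$ queries per step and per threshold. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

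## 6 Implementation details regarding packing constraints

The algorithm never estimates a probability, since safety, credit and stalling occur only in the analysis. Its schedule depends only on $\ell$ and $\Delta$ when $\gamma=1$. Each element acts on its own coins and its own marginal values. This makes explicit implementations straightforward.

*Proof of Corollary 1.4.* Define
$$g(S)=\sum_i\max\Big\{0,\ \sum_{e\in S}P_{ie}-b_i\Big\}.$$
Each term is a nondecreasing convex function of a nonnegative linear function, so it is monotone and supermodular. Thus $g$ is a penalty whose independent sets are the feasible 0/1 vectors. Its marginal values are bounded by the column sums, so we may take $\Delta=N^{O(1)}$. We may also assume that each $b_i$ is at most the sum of its row.

Take $\ell=\lceil\log N\rceil$ and $\gamma=1$, and run a fixed number $O(T\log N)$ of sweeps. By the proof of Theorem 4.1, the result is always feasible, and it is maximal with probability $1-1/\mathrm{poly}(N)$. There are $\mathrm{polylog}(N)$ rounds of queries, so it remains to implement one round.

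In the CONGEST model, each column tells its rows whether it is in $I$, what its color is, and whether it is still in its block. This takes $O(\log N)$ bits. A row can then compute its total over $I$ and over each block. It returns to each of its columns its own contribution to that column's marginal value, again in $O(\log N)$ bits. The column adds up the replies.

On a PRAM, the same totals are obtained by sorting the nonzeros by row and color and taking prefix sums. This uses $\mathrm{polylog}(N)$ depth and $N\,\mathrm{polylog}(N)$ work per round. ∎

## A Preliminaries

### A.1 Submodular and supermodular functions

A set function $f$ is **normalized** if $f(\emptyset)=0$, and **monotone** if $f(S)\le f(T)$ whenever $S\subseteq T$. It is **submodular** if $f_S(e)\ge f_T(e)$ whenever $S\subseteq T$ and $e\notin T$. It is **supermodular** if the reverse inequality always holds.

If $g$ is a penalty of width $\Delta$ and $g(I)=0$, then $g_I(S)=g(I\cup S)$ is a penalty of width $\Delta$ on $\mathcal N\setminus I$.

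**Lemma A.1.** *Let $h$ be a penalty of width $\Delta$. Then (1) holds. Moreover, for all sets $B$ and $G$,*
$$\operatorname{def}(B)\le h(B)\le\Delta|B|\qquad\text{and}\qquad\operatorname{def}(B)\le|B\setminus G|+h(B\cap G).$$

*Proof.* For (1), add the elements of $D$ to $K\setminus D$ one at a time. The marginal value of each $e\in D$ is taken with respect to a set between $K\setminus D$ and $K-e$, so supermodularity gives both bounds.

Next, order $B$. The marginal values of the elements with respect to their predecessors are integers in $[0,\Delta]$ that sum to $h(B)$. So $h(B)\le\Delta|B|$, and at most $h(B)$ of these values are positive. Delete the elements whose values are positive. By supermodularity, each remaining element has marginal value $0$ with respect to its remaining predecessors. The remaining set is therefore independent, and $\operatorname{def}(B)\le h(B)$.

For the last inequality, delete $B\setminus G$ and apply this bound to $B\cap G$. ∎

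### A.2 Combinatorial constraints

An **independence system** is a nonempty family of subsets of $\mathcal N$ that is closed under taking subsets. It is a **$\kappa$-system** if, inside every $X\subseteq\mathcal N$, the sizes of any two maximal independent subsets are within a factor $\kappa$ of each other.

A **matroid** is a 1-system. Its **rank** $r(S)$ is the common size of the maximal independent subsets of $S$, and the **nullity** of $S$ is $|S|-r(S)$. A set $S$ **spans** $e$ if $r(S+e)=r(S)$. In that case every superset of $S$ also spans $e$.

A **$p$-matchoid** consists of matroids on subsets $\mathcal N_j\subseteq\mathcal N$, with each element lying in at most $p$ of the $\mathcal N_j$. A set $S$ is independent if $S\cap\mathcal N_j$ is independent in the $j$th matroid for every $j$. The intersection of $p$ matroids on a common ground set is a special case.
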